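# How many neurons must be recorded together to identify synaptic connections in acyclic nets of threshold neurons?

Claude

*Autonomous unpublished manuscript*

## Abstract

An excitatory linear Hawkes net is determined by its spike trains taken two at a time. We show that no fixed number of spike trains is enough for threshold neurons with excitation and inhibition, even if the net is acyclic and every neuron is accessible. Time is discrete, and the thresholds are independent with a known continuous distribution of bounded range. For acyclic nets with at most $d\ge2$ parents per neuron, the required number is exactly $d$. The laws of all groups of $d$ spike trains determine the law of the net. On the other hand, two nets can agree in the laws of all groups of $d-1$ spike trains although a synapse of the first, detectable in a complete recording, is absent from the second. In further examples, groups of $k$ spike trains miss a strong synapse in a net of size polynomial in $k$, or fail to separate any two prescribed acyclic graphs on part of the net. For logistic and Gaussian thresholds we obtain a lower bound on the recording time in place of exact agreement.

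*Keywords:* Synaptic connectivity; Threshold model; Partial recordings; Identifiability; Graphical models

## 1. Introduction

A recording device usually monitors only a small part of a neural circuit at any one time. By moving it, one can hope to learn the joint behaviour of every small group of neurons. Cross-correlograms and the spectral matrix need no more than this. Even the partial coherence of two neurons given all others is computed from pairwise quantities.

Our aim is to determine how large these groups must be when the neurons are nonlinear.

Dahlhaus et al. (1997) identified acyclic Hawkes nets with exponential link functions from partial coherences and phases. They asked how their approach behaves under inhibition and in the threshold model of Brillinger and Segundo (1979). For linear Hawkes nets with nonnegative links, Bacry and Muzy (2016) proved that second-order statistics suffice, even with feedback. De Santis et al. (2022) showed that pairs of spike trains suffice in a continuous-time model with resets. Methods for combining partial recordings were developed by Turaga et al. (2013) and Soudry et al. (2015), and Mishchenko (2016) gave conditions for consistency. Arani et al. (2019) asked whether small groups suffice in nonlinear nets and studied this numerically. Simeon (2026) gave indistinguishable circuits for designs in which some pairs are never recorded together.

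Here we prove that, for acyclic nets with bounded thresholds and at most $d\ge2$ parents per neuron, groups of size $d$ suffice and groups of size $d-1$ do not. Thus no method based on the spectral matrix covers all such nets with $d=3$, and no method based on cumulant spectra of a fixed order covers all $d$. Section 2 contains the proof. Section 3 gives examples with strong synapses, prescribed graphs and unbounded thresholds.

The closest earlier lower bounds concern learning a Boolean function when only some of its inputs are visible in each example (Ben-David and Dichterman, 1998; Birkendorf et al., 1998). There the input distribution may be chosen freely. In a net, the inputs are produced by other neurons, which can also be recorded. This restriction matters: if an ordering of the neurons is known, pairs suffice for every $d$ (Proposition 1).

We use two known tools. One is a pair of distributions with equal low-order marginals which the OR function tells apart (Linial and Nisan, 1990; Bogdanov et al., 2016). The other is the masking of a circuit against probes (Goldreich et al., 1987; Ishai et al., 2003). The new step is the construction in Section 2.5, in which an acyclic net detects its own wiring and exactly cancels the traces that this wiring would leave in small groups of spike trains.

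## 2. The identification problem

Sections 2.1 and 2.2 give the model and the upper bound. Section 2.3 shows that common input can imitate a synapse, provided it is steered by a concealed signal that depends on which net is present. Sections 2.4 and 2.5 produce this signal inside the net, and Section 2.6 assembles the lower bound.

### 2.1. Threshold nets

Let $S_A(t)\in\{0,1\}$ indicate a spike of neuron $A\in\{1,\dots,K\}$ in bin $t\in\mathbb Z$. We use a random threshold model in discrete time (compare Brillinger, 1988), without reset:

$$
U_A(t)=\mu_A+\sum_{C=1}^K\sum_{u\ge1}\gamma_{AC}(u)S_C(t-u),\qquad S_A(t)=1\{\theta_A(t)\le U_A(t)\}. \tag{1}
$$

The link functions $\gamma_{AC}$ have finite support and may be negative. The thresholds $\theta_A(t)$ are independent with a continuous distribution function $F$, which is the same for all nets being compared. Given the past, $A$ fires with probability $F(U_A(t))$.

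We call the thresholds *bounded* if, after an affine change of scale, $F(0)=0$ and $F(1)=1$. We then write $x_p$ for a point of $[0,1]$ with $F(x_p)=p$. Uniform thresholds give the discrete-time Hawkes model with signed links and firing probability clipped to $[0,1]$.

The real graph contains the edge $(B,A)$, and $B$ is a parent of $A$, if $\gamma_{AB}\not\equiv0$. We assume that this graph is acyclic. An *ordering* lists parents before their children. Solving Eq. (1) along an ordering gives a unique process, which is stationary and has a finite range of dependence.

Some edges cannot be inferred even from a complete recording, for instance when two neurons carry identical spike trains. To separate this from the problem at hand, we define the *strength*

$$
s(B,A)=E\,\operatorname{Var}\bigl\{F(U_A(t))\mid S_C(u),\ C\ne B,\ u<t\bigr\}
$$

and call $(B,A)$ *essential* if $s(B,A)>0$. The strength lies in $[0,1/4]$ and depends only on the law of the process. An essential edge is present in every net with that law.

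Two nets on the same neurons are *$k$-equivalent* if every set of at most $k$ spike trains, observed for all time, has the same joint law in both. Such nets have the same cumulant spectra up to order $k$. No collection of independent trials, each recording at most $k$ neurons, can distinguish them.

### 2.2. What $d$ spike trains determine

We use the standard convexity argument for a matching loss (Auer et al., 1996), a relative of the theorem of Chow (1961). The thresholds need not be bounded here.

Let $P$ and $Q$ be acyclic nets and fix a neuron $A$. Let $U$ and $U'$ be its potentials at time $t$ in $P$ and $Q$, regarded as functions of the spike trains. Put $\Psi(x)=\int_0^xF(y)\,dy$, and suppose that

$$
E_P\{\Psi(Z)-S_A(t)Z\}=E_Q\{\Psi(Z)-S_A(t)Z\}\quad\text{for }Z=U\text{ and }Z=U'. \tag{2}
$$

Subtracting the two equations and conditioning on the past gives

$$
E_P\int_U^{U'}\{F(x)-F(U)\}\,dx+E_Q\int_{U'}^{U}\{F(x)-F(U')\}\,dx=0 .
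$$

Both integrals are nonnegative. Since $F$ is continuous, it follows that $F(U)=F(U')$ almost surely under $P$.

Now drive both nets with the same thresholds, and proceed along an ordering of $Q$. Suppose that the predecessors of $A$ have identical trains in the two nets. Then $U'$ has the same value in both. If Eq. (2) holds, the threshold falls between $U$ and $U'$ with probability zero, so the trains of $A$ are identical too.

The terms $S_A(t)Z$ in Eq. (2) involve only first and second moments. Each term $\Psi(Z)$ involves only the parents of $A$ in one of the nets. Its two expectations agree if there are at most $d$ such parents and the nets are $d$-equivalent. They also agree, by the induction hypothesis, if the ordering is valid for both nets. This proves the following.

**Proposition 1.** *Two acyclic nets have the same law in either of these cases:*

*(a) they have at most $d\ge2$ parents per neuron and are $d$-equivalent;*

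*(b) they have a common ordering, the same firing rates and the same covariances at all lags.*

By (b), any counterexample needs two nets with incompatible orderings. For the rest of Section 2 the thresholds are bounded and $k\ge1$ is fixed.

### 2.3. A synapse imitated by common input

Two distributions $\nu_0,\nu_1$ on $\{0,1\}^N$ form a *$\kappa$-matched pair with atom $\rho>0$* if their marginals agree on every set of at most $\kappa$ coordinates, and

$$
\nu_0(0)=\rho,\qquad \nu_1(0)=0,
$$

where $0$ is the zero string. The uniform distributions on strings of even and of odd parity are $(N-1)$-matched, with $\rho=2^{1-N}$. We call them the *parity pair*. All pairs used below are exchangeable and have rational probabilities.

We ignore delays for the moment, use the name of a neuron for its spike indicator, and write $|Y|$ for the number of ones in $Y$. Take a $k$-matched pair $\nu'_0,\nu'_1$ with atom $\rho'$. Given a bit $\sigma$, draw a population $Y$ from $\nu'_\sigma$. Compare the arrangements

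$$
\begin{aligned}
\text{chain:}&\quad U_B=x_{3/4}+|Y|,\quad U_A=B,&&\quad \sigma=0;\\
\text{fork:}&\quad U_B=|Y|,\quad U_A=|Y|,&&\quad \operatorname{Prob}\{\sigma=1\}=\tfrac34 .
\end{aligned} \tag{3}
$$

In both, $A=B$. In both, the event $B=0$ has probability $\rho'/4$ and implies $Y=0$. Any $k$ coordinates of $Y$ also have the same law in both. Hence $A$, $B$ and any $k$ coordinates of $Y$ have the same joint law in the chain and in the fork.

It remains to generate $Y$ without revealing $\sigma$. Moreover, $\sigma$ must have different laws in the two nets, and no $k$ neurons may reveal the cause of this difference.

### 2.4. Hidden computation

A *scheme* is a finite acyclic graph whose vertices each carry one bit per cycle $n\in\mathbb Z$. An edge has lag 0 or 1, according to whether it delivers the value from the current or the preceding cycle. There are four kinds of vertices:

1. *Hidden inputs* are the binary digits of integers $W(n)$, which are independent and uniform on $\{0,\dots,M-1\}$.
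2. *Hidden gates* compute the NAND of two vertices.
3. *Output cells* copy a hidden vertex.
4. *Threshold cells* obey the rule (1), with cells as their only parents.

Only the cells are regarded as observable. Hidden vertices can compute any Boolean function, and can draw independent variables with any rational probabilities. The next lemma, proved in Appendix A, shows that they can be built from neurons which are all open to recording.

**Lemma 1.** *Consider two schemes with $L$ vertices that differ only in the potentials of their threshold cells. Suppose that their edges of lag 0, taken together, form no directed cycle, and that any $k$ cells have the same joint law in both. Then the schemes are realized by two $k$-equivalent acyclic nets whose size is polynomial in $L$ and $k$.*

*More precisely, the cells are among the neurons. There are an integer $D$ and shifts $h(v)$, common to both nets, such that the cell variables $S_v(nD+j+h(v))$, for $j=0,\dots,D-1$, form independent copies of the scheme's cells. Threshold cells keep their parents and weights. All other neurons have at most two parents, with weights $\pm1$. A cell that no gate reads acquires no new children.*

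### 2.5. Two banks that detect each other's wiring

#### 2.5.1. A module

Take a $(k-1)$-matched pair $\nu_0,\nu_1$ with atom $\rho$, and put

$$
\pi=\frac{\rho}{4+\rho},\qquad\text{so that}\qquad(1-\pi)\rho=4\pi .
$$

In each cycle a *module* receives a hidden signal bit $\sigma$, a hidden *flag* $\tau$ with $\operatorname{Prob}\{\tau=1\}=\pi$, and an independent hidden fair bit $\varepsilon$. Its output cells are a population $X$ and a single cell $V$:

- If $\tau=1$, then $X=0$ and $V=0$.
- If $\tau=0$, then $X$ is drawn from $\nu_\varepsilon$ and $V=\varepsilon\oplus\sigma$, where $\oplus$ is addition modulo 2.

The module also has a threshold cell $R$, which is wired in one of two ways:

$$
\text{open: }\ U_R=x_{1/2}+|X|,\qquad\qquad\text{closed: }\ U_R=V+|X| .
$$

We compare an open module with $\sigma=0$ to a closed module with an independent Bernoulli$(3/4)$ signal. The law of $X$ is the same in both, and $\operatorname{Prob}\{X=0\}=\pi+2\pi$. In both, $V=1$ implies $R=1$, while $R=0$ implies $X=0$ and $V=0$. The law of $(X,V,R)$ is therefore determined by the following two quantities.

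| | open, $\sigma=0$ | closed, $\sigma\sim$ Bernoulli$(3/4)$ |
|---|---|---|
| $\operatorname{Prob}\{R=0\}$ | $\frac12\cdot3\pi$ | $\pi+\frac14\cdot2\pi$ |
| $\operatorname{Prob}\{V=1,\ X\in\cdot\,\}$ | $\frac{1-\pi}2\,\nu_1$ | $\frac{1-\pi}2\left(\frac34\nu_0+\frac14\nu_1\right)$ |

The entries of the first row are equal, so $(X,R)$ has the same law in both cases. The entries of the second row agree on any $k-1$ coordinates. A set of $k$ cells either omits $V$ or contains at most $k-1$ coordinates of $X$. Consequently,

$$
\text{any $k$ cells of the module have the same law in the two cases.} \tag{4}
$$

The hidden gates, which know $\tau$, can nevertheless test the wiring. When $\tau=1$, the cell $R$ is silent in a closed module and is a fair coin in an open one, whatever the value of $\sigma$.

#### 2.5.2. Groups of modules

To obtain exact equivalence, we need such a test in every cycle, while any $k$ flags remain independent. Form a *group* of $g=\lceil(k+1)/\pi\rceil$ modules. Give each flag pattern $z\in\{0,1\}^g$ with $|z|=j$ the probability

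$$
\pi^j(1-\pi)^{g-j}-(-1)^j(1-\pi)^g\,\frac{\binom{k+1}{j}}{\binom gj}. \tag{5}
$$

This is nonnegative, because the ratio of binomial coefficients is at most $((k+1)/g)^j\le\pi^j$. It vanishes at $z=0$.

The subtracted term is $(1-\pi)^g$ times the average, over all sets $J$ of $k+1$ coordinates, of the signed measure $(-1)^{|z|}1\{z\text{ vanishes outside }J\}$. Summing out any coordinate in $J$ annihilates this measure, so all its marginals on at most $k$ coordinates vanish. Thus (5) is a probability distribution under which any $k$ flags are independent Bernoulli$(\pi)$ variables and at least one flag is always set.

Define the hidden bit

$$
\xi(n)=\bigoplus_{i\text{ in the group}}\tau_i(n)R_i(n).
$$

For a group of closed modules, $\xi\equiv0$. For a group of open modules, the $\xi(n)$ are independent fair bits, even given all hidden inputs and all thresholds outside the group.

#### 2.5.3. The banks

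Choose a prime $q$ with $2g<q\le4g$. A *bank* consists of $q^2$ groups, indexed by the points of $\mathbb F_q^2$ and using independent hidden draws. We take two banks:

- In scheme $P$, bank 1 is closed and bank 2 is open.
- In scheme $Q$, bank 1 is open and bank 2 is closed.

A *signal from a bank* is specified by two polynomials $f,f'$ over $\mathbb F_q$ of degree at most 2. Its value is

$$
\sigma(n)=\max\Bigl\{\bigoplus_{x\in\mathbb F_q}\xi_{(x,f(x))}(n-1),\ \bigoplus_{x\in\mathbb F_q}\xi_{(x,f'(x))}(n-1)\Bigr\}. \tag{6}
$$

Each module receives its own signal from the other bank. In addition, bank $i$ supplies a spare signal $\sigma_i^*$. We use distinct polynomials within each bank, which is possible because $q^3\ge2(q^2g+1)$. The graphs of two distinct polynomials share at most two points, as in the codes of Kautz and Singleton (1964).

The hidden gates are the same in $P$ and $Q$. Each scheme is acyclic, since it can be evaluated in this order:

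1. the hidden draws and all populations $X$;
2. the cells $R$ of the open bank, and then the signals from that bank;
3. the cells $V$ and then $R$ of the closed bank, and then the signals from that bank;
4. the cells $V$ of the open bank.

Every directed cycle in the union of the two schemes uses an edge of lag 1 in Eq. (6).

**Lemma 2.** *Any $k$ cells of the banks have the same joint law, over all cycles, in $P$ and $Q$. The spare signal from the closed bank is zero. The spare signal from the open bank is a sequence of independent Bernoulli$(3/4)$ variables, independent of these $k$ cells.*

*Proof.* Fix either scheme, and let $\Lambda$ be the set of at most $k$ modules containing the chosen cells. All signals from the closed bank vanish, so every open module receives $\sigma=0$.

Consider the signals from the open bank to modules in $\Lambda$, together with that bank's spare signal. They involve at most $2k+2$ polynomials. Since $\pi\le1/5$,

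$$
q>10(k+1)>2(2k+1)+k .
$$

The graph of each of these polynomials therefore contains a *private* group, which lies on none of the other graphs and contains no module of $\Lambda$.

Condition on all hidden inputs and all thresholds outside the private groups. In the open bank, $R$ depends only on hidden inputs and on its own threshold. The bits $\xi$ of the other open groups are thus fixed, while those of the private groups are independent and fair, over groups and cycles. Each relevant sum in Eq. (6) contains a private bit that occurs in no other relevant sum. Hence the signals under consideration are independent Bernoulli$(3/4)$ variables. They are also independent of the hidden inputs and of the thresholds in $\Lambda$.

By (5), the flags in $\Lambda$ are independent. It follows that the modules in $\Lambda$ are independent of each other, over cycles, and of the spare signal. Each is in one of the two cases compared in (4), which proves the lemma. ∎

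### 2.6. The lower bound

Append the cells $Y,B,A$ of Section 2.3, using new hidden draws and $\sigma=\sigma_1^*$. Wire them as the chain in $P$ and as the fork in $Q$. By Lemma 2, $\sigma$ has in each scheme the law required in (3), and the appended cells are independent of any $k$ cells of the banks. Hence any $k$ cells of the enlarged schemes have the same law. Lemma 1 now gives two $k$-equivalent acyclic nets, which we again call $P$ and $Q$.

In $Q$, neuron $B$ has no children. In $P$, its only child is $A$, and $F(U_A(t))$ equals a delayed spike indicator of $B$. The threshold of $B$ in that bin is independent of the trains of all other neurons before time $t$. Given those trains, the indicator is Bernoulli$(3/4)$ if $Y=0$, and is 1 otherwise. Thus

$$
s(B,A)=\tfrac3{16}\,\rho'\quad\text{in }P. \tag{7}
$$

Finally, let $k=d-1$. Use the parity pair on $d-1$ bits in the modules and the parity pair on $d$ bits for $Y$. Every threshold cell then has at most $d$ parents, and every other neuron has at most two. Together with Proposition 1(a), this proves the main result.

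**Theorem 1.** *Let the thresholds be bounded and let $d\ge2$. Among acyclic nets with at most $d$ parents per neuron, any two $d$-equivalent nets have the same law, and hence the same essential edges. There are two $(d-1)$-equivalent nets in this class such that an essential edge of the first is absent from the second.*

For $d=3$ the two nets already have the same spectral matrix. All their partial coherences and partial phases therefore agree wherever they are defined, for every conditioning set.

## 3. Further examples

The synapse in Theorem 1 has strength of order $2^{-d}$, and the banks are exponentially large in $d$. Our first example removes both features by allowing more parents.

Appendix A gives a $k$-matched pair on $28k^2$ bits with atom at least $8/9$. Use it both in the modules and for $Y$. Then $\pi\ge2/11$, so $g$ and $q$ are $O(k)$. All hidden draws can be made by circuits of size polynomial in $k$ (Appendix A). Eq. (7) yields the following.

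**Theorem 2.** *Let the thresholds be bounded. For every $k$ there are two $k$-equivalent acyclic nets, with weights $\pm1$ and size polynomial in $k$, such that an edge of strength at least $1/6$ in the first is absent from the second.*

The graphs, weights and delays of these nets do not depend on $F$. Only the constants $\mu_A$ do.

In the second example we prescribe whole graphs. Let $G$ and $G'$ be the edge sets of two different acyclic graphs on the same $r$ vertices. We keep the banks and the matched pair of Theorem 2, and let the edges take turns in performing (3).

Draw hidden fair bits $b(n)$. Call cycle $n$ *active* if $b(n)=1$ and $b(n-1)=b(n-2)=0$. In an active cycle, select an edge of $G\cup G'$ uniformly. For $e\in G\cup G'$, let $\sigma_e$ be $\sigma_1^*$ if $e\in G\setminus G'$, $\sigma_2^*$ if $e\in G'\setminus G$, and zero otherwise. We add the following output cells:

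- $C_e(n)$ indicates that $e$ is selected in cycle $n$.
- $Y_e(n)$ is drawn from $\nu'_{\sigma_e(n)}$ if $e$ is selected, and is zero otherwise.
- $H_v(n)$ is zero if $v$ is the source of an edge selected in cycle $n$ or the target of an edge selected in cycle $n-1$. Otherwise it is one.

The $r$ vertices become threshold cells. In $P$ their potentials are

$$
\begin{aligned}
U_v(n)={}&-rH_v(n)+\sum_{e=(v,A)\in G\cup G'}|Y_e(n)|+x_{3/4}\sum_{e=(v,A)\in G}C_e(n)\\
&+\sum_{(B,v)\in G}S_B(n-1)+\sum_{e=(B,v)\in G'\setminus G}|Y_e(n-1)| .
\end{aligned}
$$

In $Q$ we interchange $G$ and $G'$ in this formula. Both schemes are acyclic, and edges between the $r$ vertices have lag 1.

A vertex is silent whenever $H_v=1$, and active cycles are at least three apart. So if $e=(B,A)$ is selected in cycle $n$, the only possible spikes of the vertices in cycles $n-1$, $n$ and $n+1$ are those of $B$ at $n$ and of $A$ at $n+1$. These follow the chain in (3) if $e$ belongs to the graph of the scheme, and the fork otherwise. By Lemma 2, $\sigma_e$ has the required law in each case.

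Given the selections, these episodes are independent of each other and of any $k$ cells of the banks. Any $k$ cells therefore have the same law in both schemes, and Lemma 1 applies.

Finally, suppose an edge $e=(B,A)$ of the scheme is selected and $Y_e=0$, which has positive probability. Then $A$ copies a random spike indicator of $B$ that has not affected any other neuron. Thus the edge is essential.

**Theorem 3.** *Let the thresholds be bounded. For every $k$ and any two different acyclic graphs on the same $r$ vertices, there are two $k$-equivalent acyclic nets, of size polynomial in $r$ and $k$, whose real graphs induce the given graphs on those vertices. Every prescribed edge is essential in its net.*

In particular, the second graph may be the first with every direction reversed.

The last example concerns noise. Dahlhaus et al. (1997) observed that deterministic transmission can defeat identification, and many neurons in our nets are deterministic. Let $F$ now be the standard logistic or standard normal distribution function. Every finite spike pattern then has positive probability and $F$ is invertible, so the full law determines every link function.

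Fix $w>0$ and put $\delta=F(-w/2)$. Construct the nets of Theorem 2 for thresholds conditioned to lie in $[-w/2,w/2]$. They have $K$ neurons and, on the original scale, weights $\pm w$. Run them with the unconditioned thresholds instead. Each threshold can be coupled to its conditioned version so that they differ with probability at most $2\delta$.

All delays are below $2K$ (Appendix A). A recording of $T$ bins thus depends on at most $K(T+2K^2)\le3K^3T$ thresholds. Applying the coupling to both nets shows that the laws of any $k$ trains over $T$ bins are within $12K^3\delta T$ in total variation. By coupling trial after trial, the same bound holds for independent trials of total length at most $T$, even if the neurons and length of each trial are chosen from earlier results.

Suppose that $K^3\delta\le1/300$. In the first net, the event $Y=0$ has probability at least $8/9-6K^3\delta$. On this event $B$ fires with probability between $1/2$ and $3/4$. Also, $F(U_A)=\delta+(1-2\delta)B$. The argument for Eq. (7) gives

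$$
s(B,A)\ge\tfrac3{16}(1-2\delta)^2\left(\tfrac89-\tfrac1{50}\right)>\tfrac17 .
$$

A test with both error probabilities at most $1/3$ requires total variation at least $1/3$. We have therefore proved the following.

**Theorem 4.** *Let $F$ be standard logistic or standard normal, let $K$ be the size in Theorem 2, and suppose $K^3F(-w/2)\le1/300$. There are two acyclic nets with $K$ neurons and weights $\pm w$ such that an edge of strength at least $1/7$ in the first is absent from the second. Distinguishing them with error probabilities at most $1/3$, from independent trials of at most $k$ neurons each, requires a budget of*

$$
T\ge\frac1{36K^3F(-w/2)}
$$

*bins. This is at least $e^{w/2}/(36K^3)$ in the logistic case and $e^{w^2/8}/(36K^3)$ in the normal case.*

By contrast, a fixed number of trials distinguishes these nets if $B$ is recorded together with all its parents. The event $\{Y=0,\ B=1\}$ has probability above $0.4$ in the first net and at most $\delta$ in the second.

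## 4. Concluding remarks

For acyclic nets with bounded thresholds, the number of neurons that must be recorded together equals the bound $d\ge2$ on the number of parents, whereas two suffice once an ordering is known. An extension of the procedure of Dahlhaus et al. (1997) to this model therefore needs further assumptions. Longer recordings or spectra of a higher fixed order cannot replace them. Those authors also asked whether the difficulty with inhibition comes from nonlinearity or from a weak signal. Theorem 2 shows that, in nets with inhibition, nonlinearity can prevent identification even of a strong synapse from unlimited data.

The results have limitations. They concern the worst case: the nets are engineered, and we make no claim that typical circuits behave in this way. The model is in discrete time and has no refractory period. For unbounded thresholds we have proved a bound on the recording time, not exact equivalence. It remains open whether exact equivalence of every order occurs for logistic neurons, and whether it occurs in purely excitatory threshold nets.

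## Appendix A

**Proof of Lemma 1.** The method is that of Goldreich et al. (1987) and Ishai et al. (2003). We give the details because our circuits read from, and write to, observable cells.

The potentials $2-a-b$, $1-a$ and $x_p$ give a NAND gate, a NOT gate and a coin with success probability $p$. Hence each Boolean expression below can be evaluated by neurons with at most two parents and weights $\pm1$.

Let $m=2k+1$. Represent each hidden bit $a$ by shares $a_1,\dots,a_m$ with $\bigoplus_ia_i=a$. We assign to each neuron its *owners*, which are either one cell or at most two indices in $\{1,\dots,m\}$. Each cell owns itself. There are four kinds of blocks, and all use fresh coins in every cycle.

1. *Inputs.* Index $i$ owns a circuit drawing $W_i$ uniformly from $\{0,\dots,M-1\}$. It generates the digits from the most significant one down. While they agree with those of $M-1$, it uses a coin with the appropriate conditional probability; afterwards it uses fair coins. A digit of $W_i$ is represented by taking it as share $i$, with all other shares zero. We add hidden gates computing $W=\sum_iW_i\bmod M$.

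2. *Reading a cell $S$.* Draw fair bits $a_1,\dots,a_{m-1}$ and set $a_m=S\oplus a_1\oplus\dots\oplus a_{m-1}$. The cell $S$ owns this block.

3. *A gate $c=1\oplus ab$.* For all $i,j$, draw a fair bit $r_{ij}$ and compute $z_{ij}=r_{ij}\oplus a_ib_j$, with owners $i$ and $j$. Index $i$ owns the computation of
$$
c_i=1\{i=1\}\oplus\bigoplus_j(r_{ij}\oplus z_{ji}).
$$
These shares sum to $1\oplus ab$.

4. *An output cell $S$ copying $a$.* Draw fair bits $r_{ij}$, with owners $i$ and $j$. Index $i$ owns the computation of $o_i=a_i\oplus\bigoplus_j(r_{ij}\oplus r_{ji})$. The cell $S$ owns the computation of $S=\bigoplus_io_i$.

Threshold cells are left unchanged. The result is acyclic and has polynomial size. Its cells are the same functions of $W$ and of the cells' thresholds as in the scheme.

Fix $k$ neurons. Their owners consist of a set $I$ of at most $2k<m$ indices and a set $\Gamma$ of at most $k$ cells. Define the *view* to contain, in every cycle:

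- for $i\in I$, the coins used to draw $W_i$ and all shares with index $i$;
- for $i\in I$ and all $j$, the bits $r_{ij},z_{ji}$ of each gate and the bits $r_{ij},r_{ji}$ of each output block;
- for $S\in\Gamma$, its value, all shares in its reading block, and all bits $o_i$ in its output block.

The chosen neurons are fixed functions of the view.

Condition on all $W(n)$ and all thresholds of threshold cells. This fixes every cell. Since $I$ omits an index, the coins drawing $(W_i)_{i\in I}$ keep their unconditional law. Now expose the reading blocks, then the gates in order, and then the output blocks. Any finite part of the view involves finitely many blocks. Given everything exposed earlier, each new part of the view has the following law.

- In a reading block with $S\notin\Gamma$, the shares in $I$ are independent fair bits. If $S\in\Gamma$, all shares are uniform subject to having sum $S$.
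- In a gate, the bits $r_{ij}$ with $i\in I$ and the bits $z_{ji}$ with $i\in I$, $j\notin I$ are independent and fair, because each contains a different fresh coin. The remaining new bits are functions of these and of the earlier view.
- In an output block, the coins with an index in $I$ are independent and fair. With the earlier view, they determine $o_i$ for $i\in I$. The coins with both indices outside $I$ make the remaining $o_i$ uniform subject to $\bigoplus_io_i=S$. These remaining bits enter the view only if $S\in\Gamma$.

Thus the view is obtained from the trains of the cells in $\Gamma$ by a random mechanism that is the same for both schemes. Those trains have the same law by hypothesis, and so do the trains of the chosen neurons.

It remains to introduce time. Let $K$ be the number of neurons. Number them by $h(v)\in\{1,\dots,K\}$, increasing along every edge of lag 0 in either net. Put $D=K$, and give an edge from $v$ to $v'$ of lag $\ell$ the delay $\ell K+h(v')-h(v)$, which lies between 1 and $2K-1$. For each $j$, the variables $S_v(nD+j+h(v))$ then perform the computation above. Different values of $j$ in $\{0,\dots,D-1\}$ use disjoint sets of thresholds. The resulting stationary nets are therefore $k$-equivalent. ∎

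**A matched pair with a large atom.** The following choice of points is a variant of the dual polynomials for OR of Špalek (2008) and Bun and Thaler (2015). Let

$$
J=\{0,1\}\cup\{28j^2:1\le j\le k\}.
$$

For $x\in J$, let $\omega(x)$ be proportional to $\prod_{y\in J\setminus\{x\}}(x-y)^{-1}$, normalized by $\omega(0)=1$. As a divided difference on $k+2$ points, $\omega$ annihilates all polynomials of degree at most $k$. In particular, its positive and negative parts have equal mass. We have $\omega(1)<0$ and

$$
|\omega(28j^2)|=\frac{2\,(k!)^2}{(k-j)!\,(k+j)!\,(28j^2-1)}\le\frac2{27j^2}.
$$

These bounds sum to less than $1/8$. After normalization, the positive part therefore gives mass at least $8/9$ to 0, and the negative part gives it none.

Draw $x$ from the positive or the negative part, and then draw a uniform string of length $28k^2$ with $x$ ones. Call the resulting laws $\nu_0$ and $\nu_1$. The probability of a given pattern on at most $k$ coordinates is a polynomial in $x$ of degree at most $k$. Hence the pair is $k$-matched, with atom at least $8/9$.

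**Size of the hidden draws.** Suppose an exchangeable law on $\{0,1\}^N$ gives the possible numbers of ones rational probabilities with common denominator $M_0$. A uniform integer below $M_0N!$ then determines both the number of ones and an independent uniform permutation, by a circuit of size polynomial in $N$ and $\log M_0$. Independent integers of this kind are obtained from $W$ by division with remainder, with $M$ the product of their ranges. For the pair above and the corresponding flag law (5), both $N$ and $\log M_0$ are polynomial in $k$. This gives the size bounds in Theorems 2 and 3.
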